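# Staying Within Range: Nearly Linear Submodular Site Selection at the Exact Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ sites in the plane, we want to choose at most $k$ of them, all within one circle of radius $r$, so as to maximize a normalized monotone submodular function, such as the expected number of species observed. The fast algorithm of Xue et al. (2013) guarantees $\frac13(1-1/e)\approx0.21$ of the optimum and may double the radius. We give a deterministic algorithm that guarantees $\frac12-\varepsilon$ of the optimum, keeps the radius $r$, and makes $n(\log n)^{O(1/\varepsilon)}$ value queries, which is nearly linear for fixed $\varepsilon$. For probabilistic coverage with $m$ species it runs in time $mn(\log n)^{O(1/\varepsilon)}$ on a real RAM. For general monotone submodular functions given by a value oracle, the constant $\frac12$ is optimal with nearly linearly many queries: reaching $\frac12+\varepsilon$ takes $n^{1+\Omega(\varepsilon^2)}$ queries, even with randomization.

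## 1 Introduction

Citizen science projects depend on volunteers finding their trips worthwhile. To recommend trips to participants in *eBird*, Xue et al. (2013) posed the problem of *probabilistic maximum coverage with locality constraints*: *among all sets of at most $k$ sites that fit in a circle of radius $r$, find one with the largest expected number of observed species.*

They gave two algorithms with guarantees, both built on the greedy algorithm of Nemhauser, Wolsey, and Fisher (1978). `EnumAllCircles` has ratio $1-1/e$, the best possible in polynomial time unless P = NP (Feige 1998), but it may run the greedy algorithm on quadratically many circles. `EnumHexagonCircles` is fast. By their Theorem 3.2 it has ratio $\frac13(1-1/e)$, and its answer fits in a circle of radius $2r$.

We improve both guarantees of that theorem with nearly linearly many queries. We also determine the best ratio attainable at that cost in the value oracle model.

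| Result | Ratio | Radius | Value queries |
|---|---|---|---|
| `EnumAllCircles` | $1-1/e$ | $r$ | $O(n^3k)$ |
| `EnumHexagonCircles` | $\frac13(1-1/e)$ | $2r$ | $O(nk)$ |
| Theorem 2.1 | $\frac12-\varepsilon$ | $r$ | $n(\log n)^{O(1/\varepsilon)}$ |
| Theorem 3.1 (lower bound, general $f$) | $\frac12+\varepsilon$ | $r$ | $\Omega_\varepsilon(n^{1+\varepsilon^2/16})$ |

The difficulty lies in keeping the radius exact. If radius $(1+\varepsilon)r$ is acceptable, one can run the greedy algorithm around each point of a grid of spacing $\varepsilon r$. This standard argument gives ratio $1-1/e$ with $O(nk/\varepsilon^2)$ queries. Our lower bound shows that no nearly linear algorithm matches that ratio at radius $r$.

The closest geometric work has no cardinality constraint. Feng et al. (2016) place a rectangle to maximize a submodular function of the enclosed points. Gusain, Rahul, and Subramanian (2025) place a circle to enclose many distinct colors, and obtain a randomized $(1-\varepsilon)$-approximation in expected time $O(\varepsilon^{-2}n\log n)$. They also give a way of sampling centers that retains each point of the optimum with probability almost $\frac12$. Following that sampling by the greedy algorithm would give our problem a ratio of about $\frac12(1-1/e)\approx0.316$ at radius $r$. This is the best nearly linear guarantee at radius $r$ that we can derive from earlier work. Dynamic submodular maximization reaches $\frac12-\varepsilon$ with polylogarithmically many amortized queries per update (Lattanzi et al. 2020), but moving a circle through all its positions can take quadratically many updates.

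Our algorithm uses the threshold rule of Badanidiyuru et al. (2014) and a form of the shifting technique of Hochbaum and Maass (1985). It prunes by a median slope, in the spirit of Kirkpatrick and Seidel (1986). The new ingredient is a search over centers in which each step either splits the remaining work without increasing it, or makes progress of a kind that can occur only $O(1/\varepsilon)$ times.

Our lower bound builds on the chain of hidden elements of Feldman et al. (2020). It takes its tree structure and its capping of large queries from Chen and Peng (2022), who proved a barrier at $\frac12$ for dynamic algorithms. Their theorem does not apply here, because we need only one good solution and a circle can collect points from many branches of the tree. We handle this with a two-sided placement and a coverage function whose items have random lifetimes. A related use of random deactivation appears in Kapralov, Post, and Vondrák (2013).

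Section 2 presents the algorithm and Section 3 the lower bound. The proofs are in the appendix.

## 2 Fast Algorithm: Coverage with an Exact Locality Constraint

Let $P$ be a set of $n\ge4$ sites in the plane, and scale so that $r=1$. Let $f:2^P\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Write $f(X\mid S)=f(S\cup X)-f(S)$. A set is *feasible* if it has at most $k\le n$ sites and lies in a closed unit disk. The problem `(k,r)-BestPlaces` asks for a feasible set of maximum value $OPT$. In probabilistic coverage,
$$f(S)=\sum_{i=1}^m\Big(1-\prod_{j\in S}(1-p_{ij})\Big),$$
where $p_{ij}$ is the probability of seeing species $i$ at site $j$.

Throughout, $0<\varepsilon\le\frac12$ and $\log$ has base 2. Running times refer to a real RAM with square roots and floor, which is given the $O(1/\varepsilon)$ rotations used below.

**Theorem 2.1.** *There is a deterministic algorithm that returns a feasible set $S$ with $f(S)\ge(\frac12-\varepsilon)OPT$, using $n(\log n)^{O(1/\varepsilon)}$ value queries and other operations. For probabilistic coverage with given $p_{ij}$, its total running time is $mn(\log n)^{O(1/\varepsilon)}$.*

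**Corollary 2.2.** *Without the cardinality constraint, that is, for $k=n$, ratio $1-\varepsilon$ is attainable deterministically within the same bounds.*

### Squares and curves

Let $t=\lceil4/\varepsilon\rceil$ and $s=1/(2t^2)$. Take $t$ coordinate frames, with horizontal axes at angles $j\pi/t$ for $0\le j<t$. Tile each frame by squares of side $s$. For a square $Q$, use its frame with the origin at the center of $Q$, write sites as $e=(a_e,b_e)$, and set
$$P_Q=\{e\in P:\ |a_e|\le1-s,\ |b_e|\le2\}.$$

**Proposition 2.3.** *The sets $P_Q$ have total size $O(t^5n)$. If $O\subseteq P$ lies in the unit disk centered at $c$, then some square $Q\ni c$ satisfies $f(O\cap P_Q)\ge(1-\varepsilon/4)f(O)$.*

Fix $Q$. Divide $P_Q$ into two *classes*, $b_e\ge0$ and $b_e<0$. For $x\in I_0=[-s/2,s/2]$, define
$$g_e(x)=|b_e|-\sqrt{1-(x-a_e)^2}.$$
Let $V$ be the set of sites of $P_Q$ in the unit disk around some center $(x^*,y^*)\in Q$. For $e,u$ in the same class:

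- **(G1)** If $a_e<a_u$, then $g_e-g_u$ is strictly increasing. If $a_e=a_u$, it is constant.
- **(G2)** If $u\in V$ and $g_e(x^*)\le g_u(x^*)$, then $e\in V$.

Property (G1) holds because $g_e'(x)$ is strictly decreasing in $a_e$. For (G2), note that the square root is at least $s/2\ge|y^*|$. Hence $e\in V$ is equivalent to $g_e(x^*)\le y^*$ in the first class, and to $g_e(x^*)\le-y^*$ in the second.

Two sites of the same class *cross* at $x$ if $a_e\ne a_u$ and $g_e(x)=g_u(x)$. By (G1), a pair crosses at most once.

### Scans and probes

Fix parameters $\tau,\delta,G>0$. To *scan* a sequence $X$ from $S$ is to go through $X$ and add $e$ to the current set whenever its marginal value is at least $\tau$. To *commit* $X$ is to scan it, stopping as soon as the current set has value at least $G$. Define
$$h(X\mid S)=\max_{Y\subseteq X}\big(f(Y\mid S)-\tau|Y|\big).$$
This quantity is nonnegative, nondecreasing and subadditive in $X$, and nonincreasing in $S$. If a complete scan of $X$ takes $S$ to $S'$, every site of $X$ has marginal value below $\tau$ with respect to $S'$. Since $f(Y\mid S)\le f(S'\mid S)+f(Y\mid S')$, we get
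$$h(X\mid S')=0,\qquad h(X\mid S)\le f(S')-f(S).\tag{1}$$

To *probe* a subset $C$ of one class at $x$, sort $C$ by increasing $g_e(x)$ and scan it from a copy of $S$. Stop at the first site that brings the total gain to at least $\delta$, and call it the *pivot*. If there is no pivot, then $h(C\mid S)<\delta$ by (1).

Otherwise, let $W$ be the set of sites before the pivot, and let $B$ be the set of accepted sites, including the pivot. Then
$$h(W\mid S)<\delta,\qquad g_e(x)\le g_u(x)\quad\text{for }e\in W\cup B,\ u\in C\setminus W.\tag{2}$$
Weight each site of $B$ by its gain in the scan, and let $\mu$ be a weighted median of the values $a_e$, $e\in B$. The sets
$$B^L=\{e\in B:a_e\le\mu\},\qquad B^R=\{e\in B:a_e\ge\mu\}$$
each have weight at least $\delta/2$. We always commit them in the order of the probe. By submodularity, committing either one gains at least $\delta/2$ or reaches value $G$.

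### The search tree

A *node* consists of an interval $I$, a solution $S$, and one *list* $(C,A,Z)$ for each class. Here $C$ contains the sites still under consideration, and $A,Z\subseteq C$ are sites marked by earlier probes to the left and to the right of $I$. To *drop* a list is to make all three sets empty.

After a probe that has a pivot, a list makes *offers* to the two sides of $x$:

1. If $B^L\subseteq A$, it offers itself unchanged to the right and makes no left offer.
2. Otherwise, if $B^R\subseteq Z$, it offers itself unchanged to the left and makes no right offer.
3. Otherwise it offers the following lists, each with a set $K$ to be committed.

| | Left offer | Right offer |
|---|---|---|
| new $C$ | $C^L=(W\setminus A)\cup\{u\in C\setminus W:a_u<\mu\}$ | $C^R=(W\setminus Z)\cup\{u\in C\setminus W:a_u>\mu\}$ |
| new $A$ | $A\cap C^L$ | $W\setminus Z$ |
| new $Z$ | $W\setminus A$ | $Z\cap C^R$ |
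| $K$ | $W\cap A$ | $W\cap Z$ |

An empty list offers itself to both sides. Unchanged offers have $K=\emptyset$.

**Algorithm 1:** `ProbeAndSplit`

**Data:** $P_Q$, $f$, and $\tau,\delta,G>0$.
**Result:** A subset of $P_Q$ that lies in a unit disk.

The root has $I=I_0$, $S=\emptyset$, the two classes as its sets $C$, and no marks. A child copies its parent except for the stated changes. Expand each node as follows.

1. If $f(S)\ge G$ or both lists are empty, the node is a leaf.
2. Let $\chi$ be the number of pairs within the lists that cross in the interior of $I$. Let $x$ be a median of their crossing abscissas, or the midpoint of $I$ if $\chi=0$. Probe each nonempty list at $x$.
3. If some probe has no pivot, create a single child that drops that list, and skip steps 4 and 5.
4. For each nonempty list create three children: one commits $B^L$, one commits $B^R$, and one drops the list.
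5. If $\chi>0$, create a child for each side of $x$ to which both lists make an offer. It takes the closed part of $I$ on that side and the offered lists, and commits their sets $K$.

Return the best leaf solution that lies in a unit disk.

We call the children of steps 3 and 4 *jumps*, and those of step 5 *halves*.

**Proposition 2.4.** *`ProbeAndSplit` uses $|P_Q|(\log n)^{O(1+G/\delta)}$ queries and other operations. Its output satisfies $|S|\le\lceil G/\tau\rceil$ and*
$$f(S)\ge\min\{G,\ f(Y)-\tau|Y|-4\delta\}$$
*for every $Y\subseteq P_Q$ that lies in a unit disk centered in $Q$.*

Theorem 2.1 follows by running the algorithm on every square with $P_Q\neq\emptyset$, for a few guesses of $OPT$.

## 3 Lower Bound: The Barrier at One Half

**Theorem 3.1.** *Let $d=\lceil16/\varepsilon^2\rceil$ and $k=2d$. For infinitely many $n$ there is a set of $n$ sites with the following property. Suppose a randomized value oracle algorithm returns, for every normalized monotone submodular $f$, a feasible set of value at least $(\frac12+\varepsilon)OPT$ with probability at least $2/3$. Then it makes $\Omega_\varepsilon(n^{1+\varepsilon^2/16})$ queries in the worst case.*

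**The sites.** Take a complete $D$-ary tree, $D\ge2$, with levels $1,\dots,d$, and put $w_j=(20D)^{-j}$. Assign to each node $v$ of level $j$ an interval $I_v$ of length $w_j$. The intervals of its children lie inside $I_v$ and are separated by gaps of $9w_{j+1}$. Thus distinct intervals of level $j$ are at distance at least $9w_j$.

Node $v$ owns $D^{d-j}$ distinct sites on each of the two *sides* $\sigma\in\{+,-\}$. They have abscissas in $I_v$ and ordinate $\sigma\beta_j$, where $\beta_j=\sqrt{1-w_j^2}$. So $n=2dD^{d-1}$. All sites along a root-to-leaf path lie in one unit disk, centered on the horizontal axis in the interval of the leaf.

**Proposition 3.2.** *If $S$ lies in a unit disk, there are $\theta\in\{0,\dots,d\}$, a path $v_1,\dots,v_\theta$ from the root, and a side $\sigma$ with two properties. The sites of $S$ at levels at most $\theta$ belong to the nodes of this path. All other sites of $S$ lie on side $\sigma$ and, if $\theta>0$, belong to descendants of $v_\theta$.*

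**The null function.** Let $\rho=\varepsilon/4$ and $q=1-\rho$, so that $1/\rho\le\rho d$. Each non-root node has a *gate*, which is closed with probability $\rho$. Each site has a *coin*, which shows heads with probability $\rho$. All gates and coins are independent.

There are $2d$ *items* $(\sigma,i)$, with $1\le i\le d$. A site of side $\sigma$ at a node $v$ of level $j\ge i$ *covers* $(\sigma,i)$ if its coin shows heads and the gates at levels $i+1,\dots,j$ on the path to $v$ are all open. Let $f_0(S)$ be the expected number of items covered by $S$, and set
$$F_0(S)=\min\{f_0(S)+\rho|S|,\ 2d\}.$$

**Proposition 3.3.** *Every feasible set satisfies $F_0(S)\le(\frac12+\frac\varepsilon2)\,2d$.*

**The planted function.** Choose a uniformly random root-to-leaf path $v_1,\dots,v_d$. For each $j$ and $\sigma$, choose a uniformly random site $o_j^\sigma$ of $v_j$ on side $\sigma$. Call all these choices $\pi$. For $j<d$, let the coin of $o_j^\sigma$ show heads exactly when the gate of $v_{j+1}$ is closed. Define $f_\pi$ and $F_\pi$ from this modified experiment in the same way.

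Both $F_0$ and $F_\pi$ are normalized, monotone and submodular. The appendix shows that $F_\pi$ has optimum $2d$ and is hard to distinguish from $F_0$.

## 4 Conclusions

For monotone submodular site selection at the exact radius, the supremum of the ratios attainable with $n^{1+o(1)}$ value queries is $\frac12$. The result is asymptotic. The exponent of $\log n$ is large, and we make no claim about practical speed. The lower bound concerns general functions given by an oracle, so it leaves open whether an explicit table of probabilities allows a better ratio in nearly linear time. It is also open whether the dependence on $1/\varepsilon$ can be made polynomial.

## A Appendix

### Choosing a square: Proof of Proposition 2.3

In each frame a site belongs to $O(s^{-2})$ sets $P_Q$, which gives the size bound.

In frame $j$, choose a square $Q_j\ni c$ and let $X_j=O\setminus P_{Q_j}$. A site $e\in X_j$ has $|b_e|\le2$, so it has $|a_e|>1-s$. Its horizontal distance from $c$ therefore exceeds
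$$1-\tfrac32s>1-t^{-2}\ge\cos(\pi/2t).$$
Since $|e-c|\le1$, the line through $c$ and $e$ makes an angle smaller than $\pi/2t$ with the horizontal axis. This happens in at most one frame, so the sets $X_j$ are disjoint. By submodularity,
$$\sum_j f(X_j\mid O\setminus X_j)\le\sum_jf(X_j\mid X_0\cup\dots\cup X_{j-1})\le f(O).$$
Some term on the left is thus at most $f(O)/t\le\varepsilon f(O)/4$. ∎

### Searching a square: Proof of Proposition 2.4

**Invariants.** At every node, each list satisfies the following.

- **(I1)** $A$ and $Z$ are disjoint, $h(A\mid S)\le\delta$, and $h(Z\mid S)\le\delta$.
- **(I2)** There is $x_A\in I_0$ with $x_A\le\min I$ such that $g_e(x_A)\le g_u(x_A)$ for all $e\in A$ and $u\in C\setminus A$. The same holds for $Z$ at some $x_Z\in I_0$ with $x_Z\ge\max I$.

These hold at the root. They survive enlarging $S$, shrinking $I$, and dropping a list. For the left offer of case 3, keep $x_A$, set $x_Z=x$, and apply (2). The right offer is symmetric.

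Before each insertion into $S$ we have $\tau|S|\le f(S)<G$. Hence $|S|\le\lceil G/\tau\rceil$ at every node.

**Size of the tree.** Give a site of $C$ *load* 1 if it lies in $A\cup Z$, and load 2 otherwise. The load of a list or of a node is the sum of the loads of its sites. A jump does not increase the load.

**Lemma A.1.** *The total load of the offers of a list is at most the load of the list.*

*Proof.* Only case 3 needs an argument. There we can choose $e'\in B^L\setminus A$. For $e\in A\setminus W$, the function $g_e-g_{e'}$ is at most 0 at $x_A$ by (I2), and at least 0 at $x>x_A$ by (2). So (G1) gives $a_e\le a_{e'}\le\mu$, and $e\notin C^R$. Symmetrically, no site of $Z\setminus W$ lies in $C^L$.

There are now three kinds of site.

- An unmarked site of $W$ has load 2, and has load 1 in each offer.
- A marked site of $W$ has load 1. It occurs in one offer, again with load 1.
- A site outside $W$ occurs in at most one offer. If it is marked, the preceding paragraph shows that it can occur only in the offer that keeps its mark.

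In each case its total load does not increase. ∎

Let $N=|P_Q|$. No step increases $\chi$, and passing to a half divides it by at least 2. So a path from the root contains at most $H=\lceil2\log N\rceil$ halves. A path to an internal node contains fewer than $2G/\delta$ committing jumps and at most one drop. Hence it contains at most $J=\lceil2G/\delta\rceil+1$ jumps. In particular, the tree is finite.

Label each edge by one of six jump types (a class together with $B^L$, $B^R$ or drop) or by the single label "half". By Lemma A.1 and induction, the nodes reached by any one word of labels have total load at most $2N$. The number of words with at most $J$ jumps and at most $H$ halves is at most
$$\sum_{j=0}^J6^j(H+1)^{j+1}\le(6H+6)^{J+1}.$$
Expanding a node of load $\omega$, including the commits for its children, takes $O(\omega)$ queries. This proves the query bound.

**Value.** Fix a center $(x^*,y^*)\in Q$, with its set $V$. Let $V'$ denote the part of $V$ in the class under discussion. Call a node *faithful* if $S\subseteq V$ and, in addition, either $f(S)\ge G$ or both of the following hold:

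- $x^*\in I$;
- for each list, $h(V'\setminus C\mid S)$ is 0 if $C\ne\emptyset$, and is at most $2\delta$ if $C=\emptyset$.

The root is faithful.

**Lemma A.2.** *Every faithful internal node has a faithful child.*

*Proof.* A jump that commits a subset of $V$ is faithful. A jump that drops a list is faithful if $h(V\cap C\mid S)\le2\delta$. This condition holds if the probe has no pivot. By (I1), (2) and subadditivity, it also holds if $V\cap C$ is contained in $A\cup W$ or in $W\cup Z$.

Suppose that no jump is faithful. Then every nonempty list has a pivot and satisfies
$$B^L\not\subseteq V,\quad B^R\not\subseteq V,\quad V\cap C\not\subseteq A\cup W,\quad V\cap C\not\subseteq W\cup Z.\tag{3}$$

If $\chi=0$, take $u\in(V\cap C)\setminus W$. The inequalities (2) then hold throughout $I$, so (G2) gives $B\subseteq V$. This contradicts (3). Hence $\chi>0$.

Assume $x^*\le x$; the other case is symmetric. Consider a nonempty list and take $u\in(V\cap C)\setminus(A\cup W)$. For $e\in A\cap(W\cup B)$, the monotone function $g_e-g_u$ is at most 0 at $x_A$ and at $x$. It is therefore at most 0 at $x^*$, and (G2) gives
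$$A\cap(W\cup B)\subseteq V.\tag{4}$$
By (3) and (4), $B^L\not\subseteq A$. So every list makes a left offer, and the left half exists.

An unchanged offer preserves the condition on its list. For an offer of case 3, (4) gives $K\subseteq V$. Every other site $u'$ removed from $C$ has $u'\notin W$ and $a_{u'}\ge\mu$. For $e\in B^L$, the function $g_e-g_{u'}$ is nondecreasing by (G1) and is at most 0 at $x$. It is thus at most 0 at $x^*$. If $u'$ were in $V$, then (G2) would give $B^L\subseteq V$, contradicting (3).

So the only sites of $V$ removed from $C$ are those of $K$. Either the commits reach value $G$, or (1) gives $h(K\mid S)=0$ afterward. In both cases the left half is faithful. ∎

Consequently there is a faithful leaf, and its solution lies in a unit disk. If that solution has value below $G$, both lists are empty, so $h(V\mid S)\le4\delta$. Every $Y\subseteq V$ then satisfies
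$$f(Y)\le f(S)+f(Y\mid S)\le f(S)+\tau|Y|+4\delta.$$

**Other operations.** Besides sorting and scanning, the algorithm performs two geometric tasks. Neither uses queries.

The first is finding the median crossing. By (G1), the number of crossings between two abscissas is an inversion count between two sorted orders. At a node of load $\omega$ it can be computed in $O(\omega\log n)$ time. This lets us compare any abscissa with the median. We then apply parametric search (Megiddo 1983), as in slope selection (Cole et al. 1989). We simulate a sorting network of depth $O(\log^2n)$ on the curves just to the right of the unknown median, and resolve each layer by binary search over its crossing abscissas. Some pair that is adjacent in the final order crosses at the median, and the network must compare that pair. So the median is found, in $O(\omega\log^4n)$ time.

The second is testing whether a leaf solution lies in a unit disk. Sharir (1997) shows how to maintain a planar point set under insertions and deletions, in deterministic polylogarithmic time per update, while reporting whether the congruent disks around its points have a common point. We maintain $S$ in this structure during a depth-first traversal. Each edge causes $O(\omega)$ updates, where $\omega$ is the load of the parent. Solutions are stored as linked lists shared with the parent, so they need no copying.

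Both tasks cost a polylogarithmic factor times the total load. This proves Proposition 2.4. ∎

### Proof of Theorem 2.1 and Corollary 2.2

Let $M=\max_ef(\{e\})$, and assume $M>0$, since otherwise $OPT=0$. Singletons are feasible, so $M\le OPT\le kM$. Try all $O(\varepsilon^{-1}\log n)$ values $T=M(1+\varepsilon/2)^i\le kM$ with $i\ge0$. One of them satisfies $(1-\varepsilon/2)OPT\le T\le OPT$.

For each $T$ and each square with $P_Q\ne\emptyset$, run `ProbeAndSplit` with
$$G=T/2,\qquad\tau=T/(2k),\qquad\delta=\varepsilon T/8.$$
Return the best output. Every output is feasible, because $G/\tau=k$.

Take the right $T$, an optimal set $O$, and the square given by Proposition 2.3. Proposition 2.4 with $Y=O\cap P_Q$ gives
$$f(S)\ge\min\Big\{\frac T2,\ \Big(1-\frac\varepsilon4\Big)T-\frac T2-\frac{\varepsilon T}2\Big\}=\Big(\frac12-\frac{3\varepsilon}4\Big)T\ge\Big(\frac12-\varepsilon\Big)OPT.$$
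Since $G/\delta=4/\varepsilon$ and the sets $P_Q$ have total size $O(\varepsilon^{-5}n)$, the total cost is $n(\log n)^{O(1/\varepsilon)}$.

For probabilistic coverage, store the $m$ products $\prod_{j\in S}(1-p_{ij})$ with each current set. A marginal value or an insertion then takes $O(m)$ time.

For the corollary, use $G=T$, $\tau=\varepsilon T/(8n)$ and $\delta=\varepsilon T/32$. The same argument gives $f(S)\ge(1-\varepsilon/2)T\ge(1-\varepsilon)OPT$. ∎

### Shape of feasible sets: Proof of Proposition 3.2

Let the disk have center $(x,y)$. By symmetry assume $y\ge0$, and take $\sigma=+$. Let $\theta$ be the deepest level of a site of $S$ below the axis. If there is no such site, take $\theta=0$ and we are done.

Otherwise let $(a',-\beta_\theta)$ be such a site, let $v_\theta$ be its node, and let $v_1,\dots,v_\theta$ be the path to it. Then
$$(x-a')^2+y^2+2y\beta_\theta\le w_\theta^2.$$
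Since $\beta_\theta\ge\frac12$, this gives $|x-a'|\le w_\theta$ and $y\le w_\theta^2$.

Any site of $S$ with level $j$ and abscissa $a$ satisfies $(x-a)^2\le w_j^2+2y$. With $i=\min\{j,\theta\}$ we get $|x-a|\le2w_i$, and hence $|a-a'|\le3w_i$. Distinct intervals of level $i$ are at least $9w_i$ apart. So the node of this site is $v_i$ or one of its descendants. ∎

### Value of the null function: Proof of Proposition 3.3

Apply Proposition 3.2. Split $S$ into $S'$, its sites at levels at most $\theta$, and $S''$, the rest. We bound three contributions to $f_0(S)$.

**Items with $i\le\theta$, covered by $S'$.** Fix a side. Let $n_j$ count the sites of $S'$ at $v_j$ on that side, with $n_j=0$ for $j>\theta$. Extend the path indefinitely with fresh independent gates.

For item $i$, let $\Lambda$ be one plus the number of consecutive open gates starting at level $i+1$. Then $\Pr[\Lambda=\lambda]=\rho q^{\lambda-1}$ for $\lambda\ge1$, and
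$$E[q^\Lambda]=\frac q{1+q},\qquad \rho E[\Lambda q^\Lambda]=\frac q{(1+q)^2}\le\frac14 .$$

Given $\Lambda$, the item is missed with probability $q^z$, where $z=n_i+\dots+n_{i+\Lambda-1}$. Bernoulli's inequality, which holds for all integer exponents, gives $q^z\ge q^\Lambda(1-\rho(z-\Lambda))$. So the item is covered with probability at most
$$1-E[q^\Lambda]-\rho E[\Lambda q^\Lambda]+\rho E[zq^\Lambda]
=\frac1{(1+q)^2}+\sum_{j\ge i}n_j\,\rho E\big[q^\Lambda\mathbf 1_{\Lambda>j-i}\big].$$

The law of $\Lambda$ does not depend on $i$. Summed over $i$, the coefficient of $n_j$ is therefore at most $\rho E[\Lambda q^\Lambda]\le\frac14$. Also $(1+q)^{-2}\le(1+2\rho)/4$. The two sides together contribute at most
$$\theta(1+2\rho)/2+|S'|/4.$$

**Items with $i\le\theta$, covered by $S''$.** Such an item has side $\sigma$, and the gates of $v_{i+1},\dots,v_\theta$ must be open. The contribution is at most $\sum_{i\le\theta}q^{\theta-i}\le1/\rho$.

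**Items with $i>\theta$.** Only the $d-\theta$ items of side $\sigma$ can be covered, and only by $S''$. A site of level $j\ge i$ covers $(\sigma,i)$ with probability $\rho q^{j-i}$. Let $z_i$ be the sum of these probabilities over $S''$.

The events that the individual sites miss the item are decreasing in the independent indicators "heads" and "open". By the inequality of Harris (1960), the probability that all such events occur is at least the product of their probabilities. Since $\rho\le\frac18$, we have $1-u\ge e^{-5u/4}$ for $0\le u\le\rho$. So the item is missed with probability at least
$$e^{-5z_i/4}\ge\frac{1+\ln5-5z_i/4}{5}\ge\frac12-\frac{z_i}4,$$
where the first step uses the tangent to $e^{-u}$ at $u=\ln5$.

Each site contributes at most $\rho\sum_{l\ge0}q^l=1$ to $\sum_iz_i$. These items thus contribute at most $(d-\theta)/2+|S''|/4$.

**Total.** Add the three bounds and use $|S|\le2d$ and $1/\rho\le\rho d$. This gives $f_0(S)\le d(1+2\rho)$. Hence $F_0(S)\le d(1+4\rho)=(\frac12+\frac\varepsilon2)\,2d$. ∎

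### Proof of Theorem 3.1

The set $O=\{o_j^\sigma\}$ has $2d$ sites along one path, so it is feasible. Consider the item $(\sigma,i)$ in the planted experiment. If the first closed gate among $v_{i+1},\dots,v_d$ is that of $v_{j+1}$, then $o_j^\sigma$ covers the item. So $O$ misses it with probability at most $q^{d-i}$. Therefore $f_\pi(O)\ge2d-2/\rho$. Since $\rho|O|=2\rho d\ge2/\rho$, we get $F_\pi(O)=2d=OPT$.

Say that $S$ *reveals* $\pi$ if it contains some $o_j^\sigma$ with $j<d$, together with a site in the subtree of $v_{j+1}$. Suppose $S$ does not reveal $\pi$. Whether $S$ covers an item depends only on the coins of its sites on that item's side, and on the gates along the paths to those sites. A modified coin among these is tied to a gate that is not among those gates, and distinct coins of one side are tied to distinct gates. So these variables have the same joint law in both experiments, and $F_\pi(S)=F_0(S)$.

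Fix a site $e$ at a node of level $j<d$, and a site $e'$ in the subtree of a child $v$ of that node. The probability that $v_{j+1}=v$ and $e$ is the chosen site of its side is $D^{-j}D^{-(d-j)}=D^{-d}$. A fixed set $S$ therefore reveals $\pi$ with probability at most $|S|^2D^{-d}$. Sets of size at least $R=2d/\rho$ have value $2d$ under both functions.

Suppose an algorithm makes at most $L$ queries, where $(L+1)R^2D^{-d}\le\frac12$. Fix its random bits and run it on $F_0$. With probability at least $\frac12$ over $\pi$, the two functions agree on all its queries, and also on its output if that is feasible. On this event the run on $F_\pi$ is identical. By Proposition 3.3, the output is then infeasible or has value at most $(\frac12+\frac\varepsilon2)OPT$.

Averaging over the random bits, the algorithm fails with probability at least $\frac12$ for some $\pi$. A correct algorithm must therefore have
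$$L+1>\frac{D^d}{2R^2}=\frac1{2R^2}\Big(\frac n{2d}\Big)^{1+1/(d-1)}.$$
The constants $R$ and $d$ depend only on $\varepsilon$, and $1/(d-1)>\varepsilon^2/16$. ∎
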